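\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\hf}{\frac{1}{2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathsf{mmse}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Capacity of the Gaussian Relay Channel with Correlated Noises to Within 0.3 Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the capacity of the real-valued full-duplex three-node Gaussian relay channel to within $\hf\log_2 1.515<0.3$ bit, for all channel gains and every correlation coefficient $|\rho_z|<1$ between the relay noise and the destination noise. The result improves on the gap of $0.7925$ bit due to Zhou and Yu, and on the gap of half a bit that can be deduced from known results for independent noises. It compares a superposition of decode-and-forward and compress-and-forward with a new explicit upper bound, which limits the coherent gain available to a relay that hears the source poorly. Both sides of the usual comparison have to be changed: in the worst case, the cut-set bound is exactly half a bit above the capacity, and the better of the standard decode-and-forward and compress-and-forward rates is exactly half a bit below it.
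\end{abstract}

\section{Introduction}

In the relay channel \cite{CE}, a source communicates with a destination with the help of a third node that overhears the transmission. Since no general formula for the capacity is available, the Gaussian case is commonly studied through bounds whose difference is bounded uniformly in the channel parameters. For independent noises, decode-and-forward \cite{ADT} and compress-and-forward \cite{CCL} are each within half a bit per real dimension of the cut-set bound. Multiple-antenna versions of these results are given in \cite{JK}.

An interferer heard by both the relay and the destination makes their noises {\em correlated}. The relay can then be useful even when it learns almost nothing about the message, because it can describe the noise. Achievable rates for this model are derived in \cite{ZJGC}, and structured codes for a variant with a digital relay link are developed in \cite{GDY}. Zhou and Yu \cite[Theorem~1]{ZY} prove that noisy network coding with a correlation-dependent quantizer is within $\hf\log_2 3=0.7925$ bit of the cut-set bound. As noted in Section~\ref{sec:model}, a change of parameters in \cite{CCL} already gives half a bit for compress-and-forward. Half a bit is therefore the benchmark for this paper.

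A separate line of work shows that the cut-set bound is not tight. This is established for a digital relay link in \cite{WBO,BWO}, and for the full-duplex Gaussian channel in \cite{GN,GK,EGN}. The closest of these to the present paper is the work of El~Gamal, Gohari and Nair \cite{EGN}, whose bound is strictly below the cut-set bound for independent noises and all nonzero gains. To our knowledge, these bounds have not been shown to give a uniform gap below half a bit for the channel with correlated noises.

This paper reduces the gap to less than $0.3$ bit, for all gains and all $|\rho_z|<1$. The converse has two parts. The first applies the relay's encoder to a second, independently corrupted copy of the source signal, and yields a new bound on the entropy of the received sequence. The second uses the auxiliary variable of \cite{EGN} and evaluates the resulting bound in closed form for correlated noises. The coding scheme is not new: it is a Gaussian instance of the mixed strategy of \cite[Theorem~7]{CE}, with backward decoding as in \cite{CMG}. Finally, the paper shows that no constant below half a bit is possible if one keeps either the cut-set bound or the standard decode-and-forward and compress-and-forward rates.

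\section{Channel Model}\label{sec:model}

The model is that of \cite{ZY}. The source sends $X$, the relay sends $X_R$, and the real-valued outputs at the relay and at the destination are
\begin{equation}
Y_R=aX+Z_R,\qquad Y=bX+cX_R+Z,
\end{equation}
where $a=h_{SR}$, $b=h_{SD}$ and $c=h_{RD}$. The pair $(Z_R,Z)$ is i.i.d.\ over time and jointly Gaussian, with zero means, unit variances and correlation $\rho_z$. Throughout, $|\rho_z|<1$ and $\sigma^2=1-\rho_z^2$. Each input has average power at most one, and $X_{R,i}=f_i(Y_R^{i-1})$. By changing the signs of $X$, $X_R$ and $Y_R$, which may change the sign of $\rho_z$, we assume $a,b,c\ge0$. The capacity is denoted by $C$. Rates are in bits and $\log$ has base two, while entropies inside proofs are in nats.

Define
\begin{equation}
D=\frac{(a-\rho_z b)^2}{1-\rho_z^2},\qquad M_r=1+b^2+c^2+2rbc .
\end{equation}
With an input correlation $r\in[0,1]$ we always associate
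\begin{equation}\label{eq:par}
P=1-r^2,\qquad s=1+b^2P,\qquad \alpha=1+a^2P,\qquad \kappa=s+DP .
\end{equation}
Since $\kappa-\alpha=P(b-\rho_za)^2/\sigma^2$, we have $\kappa\ge\max\{s,\alpha\}$. In this notation, the cut-set bound and the standard decode-and-forward and compress-and-forward rates (Gaussian codebooks, no time sharing) are \cite{CE,ZJGC,ZY}
\begin{align}
\overline C&=\max_r\hf\log\min\{M_r,\kappa\},\qquad R_{DF}=\max_r\hf\log\min\{M_r,\alpha\},\\
R_{CF}&=\hf\log\frac{M_0(1+b^2+D)}{M_0+D}.\label{eq:cf}
\end{align}
The expressions for $\overline C$ and $R_{CF}$ are those of a channel with independent noises and source-to-relay gain $\sqrt D$. For such channels, \cite[Section~III]{CCL} proves that the two differ by at most one bit per complex dimension. Hence
\begin{equation}\label{eq:half}
\overline C-R_{CF}\le\hf .
\end{equation}

\section{Within 0.3 Bit of the Capacity}

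The cut-set bound is optimistic in two ways. It lets the relay transmit coherently with the source however weak the link between them is. It also ignores the rate that the relay spends on its own noise when it describes an observation that it cannot decode. The upper bound below has one constraint for each effect. Let
\begin{equation}
\Phi(r)=\alpha(1+c^2P)+P(b+cr)^2,\qquad m(r)=\min\{M_r,\Phi(r)\}.
\end{equation}
Call a pair $(y,r)\in[1,\infty)\times[0,1]$ {\em admissible} if
\begin{equation}\label{eq:adm}
y\le m(r)\quad\text{and}\quad (y-s)^+(y-\alpha)^+\le(m(r)-y)(\kappa-y),
\end{equation}
and let $R_{UB}$ be the maximum of $\hf\log y$ over admissible pairs. Admissibility forces $y\le\kappa$, so $R_{UB}\le\overline C$. Computing $R_{UB}$ is a search over $r$ alone, because the largest admissible $y$ is
\begin{equation}\label{eq:explicit}
m(r)\ \text{ if } m(r)\le\alpha,\qquad s+\frac{DP\,(m(r)-s)}{DP+m(r)-\alpha}\ \text{ otherwise}.
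\end{equation}

For the lower bound, let $0\le p\le q\le1$ and $0\le\gamma\le1$, and put
\begin{equation}\label{eq:L}
L(q,p,\gamma)=\min\left\{\frac{1+a^2q}{1+a^2p},\ \frac{M_0+2bc\sqrt{(1-q)(1-\gamma)}}{1+b^2p+c^2\gamma}\right\}
\cdot\frac{(1+b^2p+c^2\gamma)(1+b^2p+Dp)}{1+b^2p+c^2\gamma+Dp}.
\end{equation}
Let $R_{LB}$ be the maximum of $\hf\log L(q,p,\gamma)$. Note that $\hf\log L(1,1,1)=R_{CF}$ and $L(P,0,0)=\min\{\alpha,M_r\}$.

\begin{theo}\label{th:main}
For all channel gains and all $|\rho_z|<1$, the capacity of the Gaussian relay channel of Section~\ref{sec:model} satisfies
\begin{equation}
R_{LB}\le C\le R_{UB}\le R_{LB}+\hf\log1.515<R_{LB}+0.3 .
\end{equation}
\end{theo}

The proof treats in turn the upper bound, the achievable rate, and the gap between them.

\subsection{The Upper Bound}

Consider a code of length $n$, and write $\langle U,U'\rangle=\frac1n\sum_i\E[U_iU_i']$. We may assume $\langle X,X\rangle=\langle X_R,X_R\rangle=1$, since any unused energy can be spent on constants sent in one additional channel use. Define $r$, $M$ and $y$ by
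\begin{equation}
r=\langle X,X_R\rangle^+,\qquad h(Y^n)=\frac n2\ln(2\pi eM),\qquad I(X^n;Y^n)=\frac n2\ln y .
\end{equation}
By Fano's inequality, $C\le R_{UB}$ follows once $(y,r)$ is shown to be admissible. We have $y\le M$, because
\[
h(Y^n|X^n)\ge\sum_ih(Y_i|X^n,Y^{i-1},Y_R^{i-1})=nh(Z).
\]
We also have $M\le\langle Y,Y\rangle\le M_r$.

\subsubsection{The cost of coherence}
We show that $M\le\Phi(r)$. If $r=0$, this follows from $M_0\le\Phi(0)$, so let $r=\langle X,X_R\rangle>0$. Define
\[
G_i=aX_i+Z_i',\qquad F_i=f_i(G^{i-1}),
\]
where the $Z_i'$ are i.i.d.\ $\mathcal N(0,1)$ and independent of everything else. The sequence $G^n$ is an auxiliary receiver in the sense of \cite{GN}. Conditionally independent copies of the relay observation also appear in the converses of \cite{Zhang,WBO} for digital relay links.

Given $X^n$, the sequences $F^n$ and $X_R^n$ are independent and identically distributed. Thus $\langle F,F\rangle=1$ and $\langle F,X\rangle=r$. With $\bar X_{R,i}=\E[X_{R,i}|X^n]$, the Cauchy--Schwarz inequality gives
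\[
\langle F,X_R\rangle=\langle\bar X_R,\bar X_R\rangle\ge\langle\bar X_R,X\rangle^2=r^2 .
\]
Put $B=b+cr$ and $\delta=c(\langle F,X_R\rangle-r^2)\ge0$. Then $\langle Y,F\rangle=rB+\delta$, $\langle G,F\rangle=ar$, $\langle Y,G\rangle=aB$, and $\langle Y,Y\rangle=M_r=1+c^2P+B^2$. The Gram matrix of the residuals $Y-(rB+\delta)F$ and $G-arF$ is therefore
\[
\Sigma=\begin{pmatrix}1+c^2P+PB^2-2rB\delta-\delta^2& a(PB-r\delta)\\ a(PB-r\delta)&\alpha\end{pmatrix},
\]
with $\det\Sigma=\Phi(r)-2rB\delta-(1+a^2)\delta^2\le\Phi(r)$. Since $F_i$ is a function of $G^{i-1}$, the Gaussian maximum-entropy bound and the concavity of $\ln\det$ give
\[
h(Y^n)+h(G^n|X^n,Y^n)\le h(Y^n,G^n)\le\sum_ih(Y_i,G_i|F_i)\le\frac n2\ln\big((2\pi e)^2\det\Sigma\big).
\]
As $h(G^n|X^n,Y^n)=\frac n2\ln(2\pi e)$, we obtain $M\le\Phi(r)$. Hence $y\le M\le m(r)$.

\subsubsection{The cost of forwarding noise}
If $y\le\max\{s,\alpha\}$, the second condition in (\ref{eq:adm}) is immediate. Assume $y>\max\{s,\alpha\}$. Following \cite{EGN}, let $V_i=(Y_R^{i-1},Y_{i+1}^n)$. Telescoping gives
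\begin{equation}\label{eq:tel}
h(Y^n)-h(Y_R^n)=\sum_i\big[h(Y_i|V_i)-h(Y_{R,i}|V_i)\big],
\end{equation}
and the same identity holds conditionally on $X^n$. All terms are finite, since second moments are finite and $h(Y^n,Y_R^n|X^n)=nh(Z,Z_R)>-\infty$.

Let $Q$ be an independent uniform time index. Set $V=(Q,V_Q)$, $\Omega=(V,X^n)$ and $\tilde X=X_Q-rX_{R,Q}$, and drop the index $Q$ from the noises. Then
\[
\E\tilde X^2=P,\qquad \E Z_R^2=1,\qquad \E[\tilde XZ_R]=0 .
\]
Write $Z=\rho_zZ_R+\sigma W$. The variable $W\sim\mathcal N(0,1)$ is independent of $(\Omega,Z_R)$, because $W_i$ affects only $Y_i$. Moreover, $X_{R,Q}$ is a function of $V$, and
\[
h(Y_R^n)\le\sum_ih(Y_{R,i}-arX_{R,i})\le\frac n2\ln(2\pi e\alpha).
\]
The two versions of (\ref{eq:tel}) thus yield
\begin{align}
h(Z|\Omega)-h(Z_R|\Omega)&=\hf\ln\frac My,\label{eq:h1}\\
I(\Omega;b\tilde X+Z|V)-I(\Omega;a\tilde X+Z_R|V)&\ge\hf\ln\frac y\alpha.\label{eq:h2}
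\end{align}

\begin{lemma}\label{lem}
In this setting, if $M\ge y>\max\{s,\alpha\}$, then (\ref{eq:h1}) and (\ref{eq:h2}) imply
\begin{equation}\label{eq:lem}
(y-s)(y-\alpha)\le(M-y)(\kappa-y).
\end{equation}
\end{lemma}

Inequality (\ref{eq:lem}) forces $\kappa>y$, so it remains true when $M$ is increased to $m(r)$. The lemma therefore completes the proof of $C\le R_{UB}$.

For independent noises, the analogous extremal problem is solved in \cite{EGN} by a doubling and rotation argument. The proof below instead interpolates between the two outputs, along a path modelled on the Schr\"odinger bridge between two Gaussian laws. It is suggested by the transport approach of \cite{BWO}. Three standard facts are used, in which $U$ stands for $V$ or $\Omega$ and a dot denotes $d/d\theta$.
\begin{itemize}
\item If $J=\beta\tilde X+\eta Z_R+\sqrt v\,W$, where $\beta$, $\eta$ and $v>0$ are smooth in $\theta$, then the gradient formula of \cite{PV} can be written as
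\begin{equation}\label{eq:db}
\frac{d}{d\theta}h(J|U)=v^{-1/2}\,\E\big[\dot J\;\E[W|J,U]\big].
\end{equation}
\item Let $\mmse(t)=\E\,\mathrm{Var}(Z_R|\sqrt tZ_R+W,\Omega)$. For $t>0$, we have $\frac d{dt}h(\sqrt tZ_R+W|\Omega)=\hf\mmse(t)$ \cite{GSV}. The derivative of $\mmse(t)$ is minus the expected squared conditional variance \cite{GWSV}, so $1/\mmse(t)-t$ is nondecreasing.
\item The entropy $h(\cdot|U)$ is upper semicontinuous under mean-square convergence, by the lower semicontinuity of relative entropy.
\end{itemize}

\begin{IEEEproof}[Proof of Lemma~\ref{lem}]
{\em Step 1: A Gaussian reference.} Define $N\in(0,1]$ by $M/y=\rho_z^2+\sigma^2/N$. Put $t_1=\rho_z^2/\sigma^2$ and
\[
\psi(t)=\mmse(t)-\frac N{1+Nt}.
\]
This is the derivative of $2h(\sqrt tZ_R+W|\Omega)-\ln(1+Nt)$. By (\ref{eq:h1}), the latter function equals $2h(Z_R|\Omega)-\ln N$ at $t=t_1$. It has the same limit as $t\to\infty$, by semicontinuity and because independent noise cannot reduce entropy. Hence $\int_{t_1}^\infty\psi=0$, and $\psi$ vanishes at some $t_*>t_1$. By the monotonicity of $1/\mmse(t)-t$,
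\begin{equation}\label{eq:cross}
\psi\ge0\ \text{ on }[0,t_*],\qquad \psi\le0\ \text{ on }[t_*,\infty).
\end{equation}

{\em Step 2: The interpolation.} Fix $0<\lambda<\sqrt{My}/\alpha$, and let $x_1=\lambda\alpha/y$ and $x_2=M/(\lambda\alpha)$. Then $x_1<x_2$ and $x_1x_2=M/y\ge1$, so $x_2>1$ and $x_1+x_2\ge2$. Let $(\beta,\eta,u_1,u_2)$ be affine in $\theta\in[0,1]$, with value $(\lambda a,\lambda,\lambda,\lambda)$ at $0$ and value $(b,\rho_z,x_1,x_2)$ at $1$. Set
\[
v=N(u_1u_2-\eta^2)=\sigma^2\theta^2+N\lambda(x_1+x_2-2\rho_z)\theta(1-\theta),
\]
which is positive for $\theta>0$. Let $J=\beta\tilde X+\eta Z_R+\sqrt v\,W$ and $\Delta(\theta)=h(J|V)-h(J|\Omega)$. The left side of (\ref{eq:h2}) is $\Delta(1)-\Delta(0)$. Semicontinuity and the bound $h(J|\Omega)\ge h(\eta Z_R|\Omega)$ give $\limsup_{\theta\downarrow0}\Delta(\theta)\le\Delta(0)$.

The quantities
\[
k=\tfrac N2(u_1\dot u_2-\dot u_1u_2)=\tfrac N2\lambda(x_2-x_1)>0,\qquad \phi=N(\dot\eta u_1-\eta\dot u_1)
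\]
do not depend on $\theta$. With $g=\dot v/2-k$, we have
\begin{equation}\label{eq:g}
g+N\eta\dot\eta=N\dot u_1u_2,\qquad \dot\eta v-g\eta=\phi u_2 .
\end{equation}
Let $\chi=(\E[W|J,V]-\E[W|J,\Omega])/\sqrt v$ and
\[
\Xi=\dot J-kW/\sqrt v=\dot\beta\tilde X+\dot\eta Z_R+gW/\sqrt v .
\]
By (\ref{eq:db}), $\dot\Delta=\E[\dot J\chi]$. Also $\E[W\chi]=-\sqrt v\,\E\chi^2$, and $\chi$ is a function of $(J,\Omega)$. Therefore
\[
\dot\Delta=\E[\Xi\chi]-k\,\E\chi^2\le\frac1{4k}\E\big[\E[\Xi|J,\Omega]^2\big].
\]
Given $(J,\Omega)$, both $\tilde X$ and $\eta Z_R+\sqrt vW$ are known. So $\Xi$ differs from $(\phi u_2/v)Z_R$ by a known quantity, and with $t(\theta)=\eta^2/v$,
\[
4k\dot\Delta\le\dot\beta^2P+\dot\eta^2+\frac{g^2}v-\Big(\frac{\phi u_2}v\Big)^2\mmse(t).
\]
By (\ref{eq:g}),
\[
N\dot\eta^2+\frac{g^2}v-\Big(\frac{\phi u_2}v\Big)^2\frac N{1+Nt}
=\frac{(g+N\eta\dot\eta)^2}{v+N\eta^2}
=\frac{N\dot u_1^2u_2}{u_1}
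=N\dot u_1\dot u_2-2k\frac{\dot u_1}{u_1}.
\]
In terms of the constant $\Lambda=\dot\beta^2P+(1-N)\dot\eta^2+N\dot u_1\dot u_2$, we conclude that
\begin{equation}\label{eq:diff}
4k\dot\Delta\le\Lambda-2k\frac{\dot u_1}{u_1}-\Big(\frac{\phi u_2}v\Big)^2\psi(t).
\end{equation}

{\em Step 3: The sign of the last term.} We claim that $\int_0^1(\phi u_2/v)^2\psi(t)\,d\theta\ge0$. We have $t(0+)=\infty$ and $t(1)=t_1$. Let $\theta_1$ be the first point at which $t=t_1$. The polynomial $\eta^2-t_1v$ has degree at most two, is positive at $0$, and vanishes at $\theta_1$ and at $1$. Hence $t\le t_1$ on $[\theta_1,1]$, and the integrand is nonnegative there.

On $(0,\theta_1)$ we have $\eta>0$, and $u_2/\eta$ is positive and increasing because $x_2>\rho_z$. So $z=\phi u_2/\eta$ has a constant sign, and $|z|$ is nondecreasing. By (\ref{eq:g}),
\[
\dot t=-2(k-z)\eta^2/v^2 .
\]
If $z\ge k$ at some point, then $t$ would be nondecreasing from that point up to $\theta_1$, contrary to the definition of $\theta_1$. Thus $z<k$, and $t$ is strictly decreasing. The weight $w=z^2/(2(k-z))$ increases with $|z|$ for either sign of $z$, so it is a nonincreasing function of $t$. By (\ref{eq:cross}),
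\[
\int_0^{\theta_1}\Big(\frac{\phi u_2}v\Big)^2\psi(t)\,d\theta=\int_{t_1}^\infty w(t)\psi(t)\,dt\ge w(t_*)\int_{t_1}^\infty\psi(t)\,dt=0 .
\]

{\em Step 4: Elimination of $\lambda$.} Integrating (\ref{eq:diff}) gives $4k(\Delta(1)-\Delta(0))\le\Lambda+2k\ln(y/\alpha)$. By (\ref{eq:h2}), $\Lambda\ge0$. With $\zeta=\lambda\alpha$, expansion gives $\alpha\Lambda=A_0-2A_1\zeta+A_2\zeta^2$, where
\[
A_0=s\alpha-NM,\qquad A_1=abP+(1-N)\rho_z,\qquad A_2=1-N/y>0 .
\]
The sign of $b$ has not been used. Replacing $(b,\rho_z,W)$ by $(-b,-\rho_z,-W)$ preserves the hypotheses and changes the sign of $A_1$. The quadratic is therefore nonnegative for all $|\zeta|<\sqrt{My}$. Since $0\le A_0/A_2<My$, two distinct real roots would place a sign change inside this interval. So $A_1^2\le A_0A_2$. Finally, the relations $s\alpha-(abP+\rho_z)^2=\sigma^2\kappa$ and $N(M-\rho_z^2y)=\sigma^2y$ give
\[
A_0A_2-A_1^2=\frac Ny\big[(M-y)(\kappa-y)-(y-s)(y-\alpha)\big],
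\]
which proves (\ref{eq:lem}).
\end{IEEEproof}

\subsection{The Achievable Rate}

Split the message into two layers, and use block-Markov coding with independent $\mathcal N(0,1)$ codebooks in every block. Let $w_j$ be the first-layer message of block $j$. In that block the inputs are
\[
X=\sqrt{1-q}\,U_0(w_{j-1})+\sqrt{q-p}\,U_1(w_{j-1},w_j)+\sqrt p\,X',\qquad
X_R=\sqrt{1-\gamma}\,U_0(w_{j-1})+\sqrt\gamma\,X_R',
\]
where $X'$ and $X_R'$ are the codewords of a compress-and-forward code for the second layer. The index of $X_R'$ depends only on earlier blocks. Hence $X'$ and $X_R'$ act on the first layer as independent white Gaussian noises.

The relay decodes the $w_j$ in forward order, and the destination decodes them in backward order. Both succeed if the first-layer rate is below $\min\{I(U_1;Y_R|U_0),I(U_0,U_1;Y)\}$, which is $\hf\log$ of the first factor in (\ref{eq:L}). Each node subtracts the first layer before it processes the second. What remains is the channel of Section~\ref{sec:model} with gains $(a\sqrt p,b\sqrt p,c\sqrt\gamma)$ and the same $\rho_z$. By (\ref{eq:cf}), compress-and-forward achieves $\hf\log$ of the second factor in (\ref{eq:L}) on this channel. Thus $R_{LB}\le C$.

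\subsection{The Gap}

Let $\mu=1.515$ and $\nu=\mu-1$. Fix an admissible pair $(y,r)$, and from now on write $M=m(r)$ and $\ell=y/\mu$. Suppose, for a contradiction, that $\ell$ exceeds every value of $L$. Since $L(1,1,1)\ge1+b^2$, we have $y>s$. In each of the two cases below we check that $y>\alpha$ as well. The second condition in (\ref{eq:adm}) then rearranges to
\begin{equation}\label{eq:star}
0<(y-s)(M-\alpha)\le DP(M-y).
\end{equation}

\subsubsection{Small coherent gain, $M\le\mu M_0$}
Here $\ell\le M_0$, so $L(1,0,0)<\ell$ gives $\alpha\le1+a^2<\ell$. Hence (\ref{eq:star}) holds, and it implies $P>0$ and $\ell<M_0$. Since $\kappa\ge y$, increasing $M$ preserves (\ref{eq:star}). We may therefore assume $M=(1+x)M_0\le M_r$ with $0\le x\le\nu$.

The inequality $L(1,1,1)<\ell$ gives
\[
D(M_0-\ell)<M_0(\ell-1-b^2)\le M_0(y-s)/\mu .
\]
Together with (\ref{eq:star}), this eliminates $D$:
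\begin{equation}\label{eq:c1}
\frac{M-\alpha}P\,(M_0-\ell)<M_0\Big(\frac M\mu-\ell\Big).
\end{equation}
From $xM_0\le2rbc\le r(M_0-1)$ we get $x\le r(1-1/M)$. So $x\le r$ and $Mx^2\le(M-1)r^2$, and
\[
\frac{M-\alpha}P=M+\frac{(M-1)r^2}{1-r^2}-(1+a^2)\ge\frac M{1-x^2}-\ell=\frac{M_0}{1-x}-\ell .
\]
With $u=\ell/M_0<1$, (\ref{eq:c1}) now implies
\begin{equation}\label{eq:c1b}
u^2+\frac{1-u}{1-x}<\frac{1+x}\mu .
\end{equation}
If $x\ge\hf$, the left side is at least $u^2+2(1-u)\ge1$, while the right side is at most $1$. If $x<\hf$, minimizing over $u$ shows that the left side is at least
\[
\frac{3-4x}{4(1-x)^2}=\frac23(1+x)+\frac{(1-2x)(1-2x+4x^2)}{12(1-x)^2}>\frac{1+x}\mu .
\]
Either way, (\ref{eq:c1b}) is contradicted.

\subsubsection{Large coherent gain, $M>\mu M_0$}
We first show that the source-to-relay link must be strong, and then use this to choose the parameters in (\ref{eq:L}). In this case $bc>0$. Let $r_0=\nu M_0/(2bc)>\nu$, so that $M_{r_0}=\mu M_0$. Then $M=M_{r'}$ for some $r'\in(r_0,r]$.

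The function $\Phi$ is nonincreasing on $[\hf,1]$. Indeed, $a^2P(1+c^2P)$ is nonincreasing, and with $B=b+cr$,
\[
\frac d{dr}\big[P(c^2+B^2)\big]=2PcB-2r(c^2+B^2)\le(P-2r)(c^2+B^2)\le0 .
\]
Hence $m(r')=M$. Lowering $r$ to $r'$ does not decrease $s$, $\alpha$ or $\kappa$, so it preserves admissibility. We may thus assume $M=M_r\le\Phi(r)$. Then $r<1$, because $\Phi(1)=1$, and the inequality $M_r\le\Phi(r)$ reads
\begin{equation}\label{eq:Psi}
a^2\ge\Psi(r):=\frac{r^2(b+cr)^2}{P(1+c^2P)}.
\end{equation}
Put $\tau=(r-r_0)/\mu\in(0,\frac13)$, so that $M/\mu=M_\tau$. We claim that
\begin{equation}\label{eq:key}
a^2\big(1+(1-\tau)c^2\big)\ge b^2+\frac{2\tau}{1-\tau}(b+c)^2 .
\end{equation}

To prove the claim, note that $M_0\ge2b\sqrt{1+c^2}$ gives $r_0^2c^2\ge\nu^2(1+c^2)$. On the whole interval $[r_0,1)$ we therefore have
\begin{equation}\label{eq:nu}
P\le1-\nu^2,\qquad 1+c^2P\le(1-\nu^2)(1+c^2).
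\end{equation}
Let $z=c/b$. Then $r_0\ge\nu(1+z^2)/(2z)$, and $1+zr_0\ge(5+z^2)/4$. Since $\nu/(1-\nu^2)>0.7$,
\[
\sqrt{(1+c^2)\Psi(r_0)}\ge\frac{b\,r_0(1+zr_0)}{1-\nu^2}\ge\frac{7b}{80}\Big(\frac5z+6z+z^3\Big).
\]
The tangent bounds $z^3\ge1.92z-1.024$ and $z^3\ge3z-2$ show, respectively, that the last bracket is at least
\[
2\sqrt{39.6}-1.024>\tfrac{80}7\qquad\text{and}\qquad 2\sqrt{15}-2+6z>\tfrac{40}7(1+z).
\]
Consequently,
\begin{equation}\label{eq:base}
(1+c^2)\Psi(r_0)\ge\max\{b^2,(b+c)^2/4\}.
\end{equation}
Next, $r_0<1$ implies $b<4c$. Using this and (\ref{eq:nu}), we find on $[r_0,1)$ that
\[
(\ln\Psi)'=\frac2{r(1-r^2)}+\frac{2c}{b+cr}+\frac{2rc^2}{1+c^2P}\ge3\sqrt3+\frac25+\frac{2\nu^2}{1-\nu^2}>6 .
\]
It follows that
\[
\frac{\Psi(r)}{\Psi(r_0)}\ge e^{9\tau}\ge\frac{1+7\tau}{(1-\tau)^2}.
\]
The last step holds because the logarithmic derivative $\frac7{1+7\tau}+\frac2{1-\tau}$ is convex and is at most $9$ at both $\tau=0$ and $\tau=\frac13$. By (\ref{eq:Psi}) and (\ref{eq:base}), the left side of (\ref{eq:key}) is at least
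\[
(1-\tau)(1+c^2)\Psi(r)\ge\Big(1+\frac{8\tau}{1-\tau}\Big)\max\Big\{b^2,\frac{(b+c)^2}4\Big\},
\]
which proves (\ref{eq:key}).

We now choose the scheme. Let $\xi=(1-\tau)/2$, $q=2\xi$ and $p=\xi/(1+a^2\xi)$. Then $(1+a^2q)/(1+a^2p)=1+a^2\xi$. Define
\[
H(\gamma)=(1+a^2\xi)(1+b^2p+c^2\gamma)=(1+a^2\xi)(1+c^2\gamma)+b^2\xi .
\]
By (\ref{eq:key}),
\[
H(1-\tau)\ge1+(1-\tau)(b^2+c^2)+\tau(b+c)^2=M_\tau .
\]
Suppose that $H(0)=1+\xi(a^2+b^2)\ge M_\tau$ too. Since $M_\tau>1+b^2$, this requires $a>b$. Then $1+a^2q\ge M_\tau$ and $L(q,0,0)=M_\tau\ge\ell$, a contradiction. Hence $H(\gamma)=M_\tau$ for some $\gamma\in[0,1-\tau]$. For this $\gamma$ we have $(1-q)(1-\gamma)\ge\tau^2$, so the first term attains the minimum in (\ref{eq:L}), and
\[
L(q,p,\gamma)=\frac{M_\tau\big(1+\xi(a^2+b^2+D)\big)}{M_\tau+\xi D}.
\]
Because $\ell/M_\tau=y/M$, the assumption $L(q,p,\gamma)<\ell$ is equivalent to
\begin{equation}\label{eq:fail}
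1+\xi K<\ell,\qquad\text{where } K=a^2+b^2+D(1-y/M).
\end{equation}

It remains to bound $K$ and $\xi$ from below. Let $\epsilon=1/(M-1)$. From $L(P,0,0)<\ell<M_r$ we get $\alpha<y$, so (\ref{eq:star}) holds. It gives $DP(1-y/M)\ge y-s-\alpha y/M$, and hence
\begin{equation}\label{eq:K}
PK\ge y-1-\frac yM=\frac y{1+\epsilon}-1 .
\end{equation}
Further,
\[
1>2r_0-1\ge\frac1{M_0-1}\ge\frac32\epsilon .
\]
In particular $M_0>2$, so $M>3$ and $1+\epsilon<\mu$. Using $P\le\frac54-r$ and $P\le\frac34$,
\begin{equation}\label{eq:xi}
2P(1+\epsilon)\le\frac52-2r+\frac32\epsilon\le\frac32-2(r-r_0)\le\mu(1-\tau)=2\mu\xi .
\end{equation}
By (\ref{eq:K}) and (\ref{eq:xi}),
\[
1+\xi K\ge1+\frac{1+\epsilon}\mu PK\ge1+\ell-\frac{1+\epsilon}\mu>\ell,
\]
which contradicts (\ref{eq:fail}).

Thus $y\le\mu\max L$ for every admissible pair, and Theorem~\ref{th:main} is proved. \hfill\IEEEQED

\vspace{0.5em}
The superposition is used only in the second case. This identifies channels on which the conventional strategies already attain the same gap.

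\begin{corollary}
Let $|\rho_z|<1$. If $a^2(1+c^2)\le b^2$, then $C-R_{CF}<0.3$. If $2bc\le0.515(1+b^2+c^2)$, then $C-\max\{R_{CF},R_{DF}\}<0.3$.
\end{corollary}

\begin{IEEEproof}
The inequalities $r_0<1$ and (\ref{eq:key}) were derived from $m(r)>\mu M_0$ alone. The first hypothesis violates (\ref{eq:key}), and the second violates $r_0<1$. So only the case of small coherent gain occurs, and that case uses only $L(1,1,1)$ and $L(1,0,0)$. Under the first hypothesis, moreover, $L(1,0,0)\le1+b^2\le L(1,1,1)$.
\end{IEEEproof}

\section{Suboptimality of the Cut-Set Bound and of the Single-Layer Rates}

This section shows that both new bounds are needed to go below half a bit. With suprema taken over all gains and all $|\rho_z|<1$,
\begin{equation}\label{eq:sharp}
\sup\,(\overline C-C)=\sup\,\big(C-\max\{R_{CF},R_{DF}\}\big)=\hf .
\end{equation}
By (\ref{eq:half}), neither supremum exceeds $\hf$. The first two examples below approach this value.

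\subsection{The Cut-Set Bound}

Let $a=0$ and $b=c>0$. The relay observes only noise, so $X_R^n$ is independent of $X^n$. Each $Y_i$ is then a sum of three independent terms, and $C\le\hf\log(1+2b^2)$. As $\rho_z\to1$, we have $D\to\infty$ and $\overline C\to\hf\log(1+4b^2)$. The difference between these two expressions tends to $\hf$ as $b\to\infty$.

\subsection{Decode-and-Forward and Compress-and-Forward}

Let $a=b=c$. Then $R_{DF}$ and $R_{CF}$ are at most $\hf\log(1+2b^2)$, and so is the noisy network coding rate of \cite{ZY}, which never exceeds $R_{CF}$. Fix $\varepsilon\in(0,1)$. For $b^2\ge1/\varepsilon$, take $q=\gamma=\varepsilon$ and $p=1/b^2$. As $\rho_z\to-1$, we have $D\to\infty$ and
\[
L(q,p,\gamma)\to\min\left\{\tfrac12(1+\varepsilon b^2)(2+\varepsilon b^2),\ 1+(4-2\varepsilon)b^2\right\}.
\]
The ratio of this limit to $1+2b^2$ tends to $2-\varepsilon$ as $b\to\infty$. Since $\varepsilon$ is arbitrary, (\ref{eq:sharp}) follows.

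\subsection{The Bounds of Theorem~\ref{th:main}}

The constant in Theorem~\ref{th:main} is within $0.01$ bit of the best possible one for the pair $(R_{LB},R_{UB})$. Let $a=1$, $b=c$ and $\rho_z\to-1$. Then $m(\hf)=1+3b^2$, and (\ref{eq:explicit}) at $r=\hf$ tends to this value. On the other hand,
\[
L(q,p,\gamma)\le\frac2{1+p}\big(1+b^2(1+p)\big)\le2+2b^2 .
\]
Letting $b\to\infty$ gives $\sup\,(R_{UB}-R_{LB})\ge\hf\log\frac32>0.292$. This example does not determine which of the two bounds is loose.

\section{Numerical Examples}

Table~\ref{tab} evaluates (\ref{eq:explicit}) for the two sets of gains considered in \cite{ZY}. The values are illustrative and play no part in the proofs. In the first row, the cut-set bound is almost half a bit above compress-and-forward, whereas $R_{UB}$ shows that this scheme is within about $0.004$ bit of the capacity. The second row shows a gain over the cut-set bound for independent noises, and the third shows one at moderate correlation.

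\begin{table}[h]
\centering
\caption{Upper bounds and achievable rates, in bits}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$(h_{SD}^2,h_{SR}^2,h_{RD}^2)$ in dB & $\rho_z$ & $\overline C$ & $R_{UB}$ & $\max\{R_{CF},R_{DF}\}$\\
\midrule
$(20,40,60)$ & $-0.994$ & $9.967$ & $9.473$ & $9.470$\\
$(5,10,10)$ & $0$ & $1.912$ & $1.784$ & $1.730$\\
$(5,10,10)$ & $-0.8$ & $2.267$ & $2.019$ & $1.805$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper places the capacity of the real three-node Gaussian relay channel in an explicit interval shorter than $0.3$ bit, for all gains and every noise correlation $|\rho_z|<1$. The lower end is achieved by superposing decode-and-forward and compress-and-forward. The upper end accounts for the cost of coherent transmission and for the cost of forwarding noise. Neither the cut-set bound nor the two standard single-layer rates can give a uniform gap below half a bit.

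\end{document}
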